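\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cp}{\mathsf{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Number of Spheres Needed to Approach the Capacity of the Amplitude-Constrained Vector Gaussian Channel at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The vector Gaussian channel of fixed dimension, with unit noise variance per real coordinate, is studied under the constraint $|X|\le A$. Let $K_\eps(A)$ be the least number of spheres centered at the origin that carry an input within $\eps$ nats of capacity. It is proved that
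\[
K_\eps(A)\sim \frac{A\sqrt{\bar L}}{2\pi}-\frac{\bar L^2}{12\pi^2},\qquad
\bar L=\min\Big\{\log\frac1\eps,\Big(\frac{3\pi A}{2}\Big)^{2/3}\Big\},
\]
as $A\to\infty$ and $\eps\to0$ at arbitrary relative rates, with $\eps=0$ allowed. At high SNR this replaces the known linear lower bound for the optimal input by a bound that covers all nearly optimal inputs and has the exact leading constant.
\end{abstract}

\section{Introduction}
A peak-power limit on a multiantenna transmitter can be modeled by a bound $A$ on the norm of the input of an additive white Gaussian noise channel. The optimal input is then discrete in amplitude. This was shown in~\cite{Smith} for the real channel, in~\cite{Shamai} for the complex channel, and in~\cite{Rassouli} for vector channels, where the input lies on a finite number $K^\star$ of concentric spheres. Favano, Ferrari, Magarini, and Barletta~\cite[Thm.~1]{Favano} proved that, with $N$ complex dimensions,
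\begin{equation}\label{eq:old}
K^\star\ge\sqrt{\frac{(A^2+2e)^2+8\pi(N-1)}{8\pi e(N+A^2/2)}}\sim\frac{A}{\sqrt{4\pi e}} .
\end{equation}

A transmitter, like a numerical algorithm, attains capacity only within some tolerance $\eps$. It is therefore natural to ask for the least number $K_\eps(A)$ of spheres that suffices at that tolerance. The number $K^\star$ is the case $\eps=0$.

\subsection*{Contribution}
We consider the identity channel matrix in any fixed dimension. We prove a lower bound on $K_\eps(A)$ (Theorem~\ref{thm:low}) and a matching upper bound (Theorem~\ref{thm:up}) as $A\to\infty$ and $\eps\to0$, with no relation imposed between the two parameters.

The answer has a local description. At distance $d$ from the boundary of the constraint ball, the required number of spheres per unit radius is
\[
\frac1{2\pi}\min\big\{\sqrt{\log(1/\eps)},\ (3\pi d/2)^{1/3}\big\},
\]
and $K_\eps(A)$ is asymptotic to the integral of this density. In particular, $K^\star\sim0.2001\ldots A^{4/3}$. We also obtain the exponent of the capacity loss when only a fixed fraction of the $K^\star$ spheres is allowed. Unlike~\eqref{eq:old}, the results are asymptotic, and we give no explicit thresholds on $A$ or $\eps$.

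\subsection*{Paper Organization}
Section~\ref{S:prev} reviews related results and the ideas taken from them. Section~\ref{S:model} sets up the model. The lower bound is proved in Sec.~\ref{S:low} and its tightness in Sec.~\ref{S:up}. Section~\ref{S:end} contains closing remarks. The two longest proofs are in the Appendix.

\subsection*{Notation}
Logarithms are natural, $\KL$ is relative entropy, and $B(x,r)$ is a Euclidean ball. We write $\|\cdot\|$ for the $L^2$ norm and $\hat\sigma(\xi)=\int e^{-i\xi\cdot x}\sigma(dx)$. The density of $\mathcal N(0,tI)$ is $\gamma_t$, and $P_t$ is convolution with $\gamma_t$. The function $P_tG$ is entire, and
\begin{equation}\label{eq:cx}
|P_tG(x+iy)|\le e^{|y|^2/(2t)}P_t|G|(x).
\end{equation}
A radial function and its profile are denoted by the same symbol. Positive constants $c,C$ may change from line to line. They depend only on the dimension and on parameters declared fixed.

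\section{Previous Works}\label{S:prev}
For vector channels, the bound $K^\star=O(A^2)$ of~\cite{DYPS} complements~\eqref{eq:old}. More is known for the scalar channel. There, Abbott and Machta~\cite{AM} gave a heuristic for the order $A^{4/3}$, and lower bounds of orders $A\sqrt{\log A}$ and $A^{4/3}$ were proved in~\cite{WBD} and~\cite{FBD}. Li~\cite{Li} and Fan, Zou, Gao, and Wang~\cite{Fan} showed that the optimal scalar input has $(1+o(1))\frac3{4\pi}(3\pi/2)^{1/3}A^{4/3}$ mass points. This is the scalar case of our result with $\eps=0$.

Nearly optimal scalar inputs were studied by Barletta and Dytso~\cite{BD}. They showed that the least support size has order $A\sqrt{\log A}$ for $\eps=A^{-\beta}$ with $\beta\ge1$, and lies between the orders $A\sqrt{\log A}$ and $A^{3/2}$ for $\eps=e^{-A}$. To our knowledge, neither the leading constant for $\eps>0$ nor the transition to the $A^{4/3}$ law was known, even in the scalar case.

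Several of our tools come from these papers. Weighted energy estimates giving exponential flatness of the scalar output, and band-limited test functions with a Gaussian window, appear in~\cite{FBD,Fan}. The use of both the value and the derivative optimality conditions in a localized Fourier identity is in~\cite{Fan}. The two-stage heat flow and its half-period phase shift are in~\cite{Li}. Sign changes and complex zeros are counted in~\cite{DYPS}, and the optimal input is compared with its translates or reflections in~\cite{Li,Fan}. We compare it instead with an explicit measure of random phase. Moment matching is used for Gaussian mixtures in~\cite{MWY}, on which~\cite{BD} builds.

\section{Channel Model}\label{S:model}
Fix $n\ge1$ and consider
\[
Y=X+Z,\qquad Z\sim\mathcal N(0,I_n),\qquad |X|\le A,
\]
with $A\ge1$ and capacity $\Cp(A)$. The model of~\cite{Favano} is the case $n=2N$. Let $K_\eps(A)$ be the least number of values taken by $|X|$ among admissible inputs with $\mathsf I(X;Y)\ge\Cp(A)-\eps$. These inputs need not be isotropic.

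Put $L=\log(1/\eps)$, with $L=\infty$ if $\eps=0$, and define
\begin{equation}\label{eq:Phi}
w(d)\triangleq\Big(\frac{3\pi d}2\Big)^{1/3},\qquad
\Phi(A,\eps)\triangleq\frac1{2\pi}\int_0^A\min\{\sqrt L,w(x)\}\,dx
=\frac{A\sqrt{\bar L}}{2\pi}-\frac{\bar L^2}{12\pi^2},
\end{equation}
where $\bar L=\min\{L,w(A)^2\}$.

The optimal input $X^\star$ is isotropic and lies on finitely many spheres~\cite{Smith,Rassouli}. We call their radii the \emph{optimal radii}. With $\mathsf h$ denoting differential entropy, set
\[
V=e^{\mathsf h(Y^\star)},\quad \mu=V\law(X^\star),\quad \nu=\mu-dx,\quad
f=P_1\mu,\quad F=f-1,\quad g=\log f,\quad u=P_1g .
\]
Then $u(x)=\Cp(A)-\KL(\law(x+Z)\,\|\law(Y^\star))$. The Karush--Kuhn--Tucker conditions~\cite{DYPS} read
\begin{equation}\label{eq:kkt}
u\ge0\ \text{ on } \{|x|\le A\},\qquad u=0\ \text{ on }\operatorname{supp}\mu .
\end{equation}
In particular, $\nabla u=0$ at support points with $|x|<A$. Every admissible input satisfies
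\begin{equation}\label{eq:loss}
\Cp(A)-\mathsf I(X;Y)=\KL(\law(Y)\,\|\law(Y^\star))+\E[u(X)] .
\end{equation}
Both terms are nonnegative and $P_1$ is injective, so $K_0(A)=K^\star$.

\section{Structure of Nearly Optimal Inputs}\label{S:low}
\subsection{On the Flatness of the Optimal Output}
We start with coarse estimates. Their scalar versions are in~\cite{DYPS,FBD,Fan}.

\begin{lem}\label{lem:basic}
We have $\mu(B(x,1))\le C$ for all $x$, and $\mu(B(x,C))\ge c$ for $|x|\le A$. In particular, $V\le CA^n$. With $t=(|y|-A)_+$,
\[
ce^{-(t+C)^2/2}\le f(y)\le Ce^{-t^2/4},\qquad
(|g|+|\nabla g|+|u|+|\nabla u|)(y)\le C(1+t^2).
\]
For $1\le D\le A$, at most $CD^2$ optimal radii lie in $[A-D,A]$.
\end{lem}
\begin{proof}
For $x\in\operatorname{supp}\mu$ we have $f(y)\ge c\,\mu(B(x,2))e^{-(|y-x|+2)^2/2}$. Thus $u(x)=0$ forces $\mu(B(x,2))\le C$, which gives the first bound. For $|x|\le A$, Jensen's inequality gives $P_2\mu(x)\ge e^{u(x)}\ge1$. By the first bound, the complement of a large fixed ball about $x$ contributes at most $1/2$. This gives the second bound, and the bounds on $f$ and $g$ follow.

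Since $\nabla^2g=\operatorname{Cov}(X^\star|Y^\star=\cdot)-I\succeq-I$, we have $C\ge g(y+\nabla g(y))\ge g(y)+|\nabla g(y)|^2/2$. This bounds $\nabla g$, and convolution bounds $u$ and $\nabla u$.

Finally, the upper bound on $f$ gives $u(A+C)\le-1$ for a large constant $C$. By~\eqref{eq:cx}, the profile of $u$ is at most $e^{O(D^2)}$ in modulus on the complex disc with center $A+C$ and radius $2(D+C)$. Jensen's formula leaves $O(D^2)$ zeros in the disc of half that radius.
\end{proof}

The next estimate supplies the constant $3\pi/2$ in~\eqref{eq:Phi}.

\begin{lem}\label{lem:flat}
For every $\delta>0$ there is $d_0=d_0(\delta,n)$ such that
\[
|F(x)|\le e^{-(1-\delta)w(d)^2/2}\qquad\text{whenever } d=A-|x|\ge d_0 .
\]
\end{lem}
\begin{proof}
The proof is given in Appendix~A.
\end{proof}

\subsection{Lower Bound on the Number of Spheres}
A flat output forces closely spaced spheres, whether or not the input is optimal.

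\begin{lem}\label{lem:gap}
Fix $\delta\in(0,1)$ and let $\Omega\ge\Omega_0(\delta,n)$. Let $\lambda$ be a finite positive measure, let $|x_0|\ge\Omega^{4/3}$, and suppose that
\[
P_{2/\delta}|P_1\lambda-1|(x_0)\le e^{-(1+2\delta)\Omega^2/2}.
\]
Then some $x\in\operatorname{supp}\lambda$ satisfies $|x-x_0|\le\log\Omega$ and $\big||x|-|x_0|\big|\le(1+2\delta)\pi/\Omega$.
\end{lem}
\begin{proof}
Put $s=1/\delta$, $G=P_1\lambda-1$, and $\sigma(dx)=\gamma_{s+1}(x)(\lambda(x_0+dx)-dx)$. For $|\xi|\le\Omega$,
\[
|\hat\sigma(\xi)|\stackrel{(a)}=e^{-(s+1)|\xi|^2/2}\,|P_sG(x_0-i(s+1)\xi)|
\stackrel{(b)}\le e^{(1+\delta)|\xi|^2/2}P_s|G|(x_0)\stackrel{(c)}\le Ce^{-\delta\Omega^2/2},
\]
where $(a)$ completes the square, $(b)$ is~\eqref{eq:cx}, and $(c)$ uses $\gamma_s\le C\gamma_{2s}$.

The function
\[
T(t)=\big((1+\delta)^2\pi^2-t^2\big)\frac{\cos^2(t/2)}{(\pi^2-t^2)^2}
\]
is bounded and integrable, with spectrum in $[-1,1]$. Poisson summation over the odd multiples of $\pi$ gives $\int\cos^2(t/2)/(\pi^2-t^2)\,dt=0$. Hence $\int T>0$. With $\mathbf e=x_0/|x_0|$, Fourier inversion yields
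\[
\int T(\Omega\,\mathbf e\cdot x)\gamma_{s+1}(x)\,\lambda(x_0+dx)\ge c/\Omega-Ce^{-\delta\Omega^2/2}.
\]
The hypothesis gives $P_{2s+1}\lambda(x_0)\le2$, so the region $|x|>\log\Omega$ contributes $O(e^{-c\log^2\Omega})$. Therefore $T(\Omega\,\mathbf e\cdot x)>0$ at some support point $x_0+x$ with $|x|\le\log\Omega$. At this point $|\mathbf e\cdot x|<(1+\delta)\pi/\Omega$, and $|x_0+x|=|x_0|+\mathbf e\cdot x+o(1/\Omega)$.
\end{proof}

\begin{thm}\label{thm:low}
For every $n\ge1$ and $\delta>0$ there are $A_0$ and $\eps_0>0$ such that
\[
K_\eps(A)\ge(1-\delta)\,\Phi(A,\eps)\qquad\text{for all }A\ge A_0,\ 0\le\eps\le\eps_0 .
\]
\end{thm}
\begin{proof}
Fix a small $\delta$. Let $X$ be within $\eps$ of capacity and have $K$ radii. Put $\lambda=V\law(X)$ and $G=P_{2/\delta}|P_1\lambda-f|$. By~\eqref{eq:loss}, Pinsker's inequality, and Lemma~\ref{lem:basic}, we have $\int G\le CA^n\sqrt\eps$. Integration in polar coordinates gives a unit vector $\mathbf e$ with
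\begin{equation}\label{eq:ray}
\int_{\delta A}^{A}G(r\mathbf e)\,dr\le CA\sqrt\eps .
\end{equation}
Let $\mathcal R$ be the set of $r\in[\delta A,(1-\delta)A]$ with $G(r\mathbf e)\le\eps^{(1-\delta)/2}$. For small $\eps_0$, Markov's inequality shows that $[0,A]\setminus\mathcal R$ has length at most $3\delta A$. This also holds for $\eps=0$, when $G=0$.

Put $W(r)=\min\{\sqrt L,w(A-r)\}$. Apply Lemma~\ref{lem:flat} within distance $\sqrt A$ of $r\mathbf e$, and use $|F|\le C$ elsewhere. For large $A$ and $r\in\mathcal R$, this gives
\[
P_{2/\delta}|P_1\lambda-1|(r\mathbf e)\le G(r\mathbf e)+P_{2/\delta}|F|(r\mathbf e)\le2e^{-(1-\delta)W(r)^2/2}.
\]
Lemma~\ref{lem:gap} now applies with $\Omega=(1-2\delta)W(r)$. So every $r\in\mathcal R$ is within $(1+O(\delta))\pi/W(r)$ of one of the $K$ radii. Over such a distance $W$ changes by a factor $1+o(1)$, and therefore
\[
2\pi(1+O(\delta))K\ge\int_{\mathcal R}W\ge2\pi\Phi-3\delta AW(0)\stackrel{(a)}\ge2\pi(1-6\delta)\Phi .
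\]
Step $(a)$ uses $2\pi\Phi\ge AW(0)/2$, which follows from the concavity of $W$. The constants in $O(\delta)$ are absolute, so renaming $\delta$ completes the proof.
\end{proof}

\section{Tightness of the Lower Bound}\label{S:up}
The matching construction keeps the optimal spheres near the boundary and thins them in the interior. We first count the spheres that are kept.

\subsection{On the Density of the Optimal Radii}
\begin{lem}\label{lem:local}
Let $A\to\infty$, let $R=R(A)\in[\sqrt A,A-\sqrt A]$ be arbitrary, and put $\omega=w(A-R)$. Then
\[
\omega^{-2}\log|u(R+\omega z)|\longrightarrow|\im z|-1\qquad\text{in }L^1_{\rm loc}(\{z\in\mathbb C:|\im z|<2\}).
\]
\end{lem}
\begin{proof}
The proof is given in Appendix~B.
\end{proof}

We use the following standard fact~\cite[Thm.~4.1.9]{Hor}. A sequence $h_j$ of subharmonic functions on a domain, locally uniformly bounded above, has a subsequence that tends either to $h\equiv-\infty$ locally uniformly or to a subharmonic $h$ in $L^1_{\rm loc}$. Along such a subsequence,
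\begin{equation}\label{eq:hartogs}
z_j\to z\quad\Longrightarrow\quad\limsup h_j(z_j)\le h(z).
\end{equation}

\begin{cor}\label{cor:count}
As $A\to\infty$, the following hold uniformly in $R$ and $D$.
\begin{enumerate}
\item For $\sqrt A\le R\le A-\sqrt A$, we have $u(R)\le e^{-(1-o(1))w(A-R)^2}$.
\item There are $O(A)$ optimal radii in $[0,\sqrt A]$.
\item For $0\le D\le A$, there are at most $\frac{1+o(1)}{2\pi}\int_0^Dw+O(A)$ optimal radii in $[A-D,A]$.
\end{enumerate}
\end{cor}
\begin{proof}
Part 1 follows from Lemma~\ref{lem:local} and~\eqref{eq:hartogs}.

For part 2, take $R=\sqrt A$. The lemma gives a complex point within $\omega$ of $R$ at which $|u|\ge e^{-2\omega^2}$. On the disc of radius $4\sqrt A$ about this point, $|u|\le e^{CA}$ by~\eqref{eq:cx}. Jensen's formula gives the claim.

For part 3, apply $\Delta/(2\pi)$ to the limit in the lemma. The zero-counting measure of $u(R+\omega z)$, divided by $\omega^2$, converges to $dx/\pi$ on the real axis. Interior optimal radii are zeros of order at least two. Hence at most $(1+o(1))\omega^2/(2\pi)$ of them lie in $[R,R+\omega]$. Sum this over consecutive intervals. The two end zones of length $\sqrt A$ are covered by part 2 and Lemma~\ref{lem:basic}.
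\end{proof}

\subsection{Upper Bound on the Number of Spheres}
\begin{thm}\label{thm:up}
For every $n\ge1$ and $\delta>0$ there are $A_0$ and $\eps_0>0$ such that
\[
K_\eps(A)\le(1+\delta)\,\Phi(A,\eps)\qquad\text{for all }A\ge A_0,\ 0\le\eps\le\eps_0 .
\]
\end{thm}
\begin{proof}
Here $o(1)$ refers to the joint limit $A\to\infty$, $\eps\to0$, in which $A=o(\Phi)$. Put $\Omega=(1+\delta)\sqrt L$ and $D=\max\{\sqrt A,w^{-1}(\Omega)\}$. If $D\ge A-\sqrt A$, which includes $\eps=0$, use $X^\star$. By Corollary~\ref{cor:count} it has at most $(1+\delta+o(1))\Phi$ spheres. Otherwise $\Omega^3=O(A)$, and we modify $\law(|X^\star|)$ on $J=[\sqrt A,A-D]$.

Divide $J$ into blocks $J_j$ of length $\Omega^2$, the last possibly shorter, and let $p_j$ be the probability of $J_j$. Set $T=\Omega^2+2\Omega$ and $m=\lceil T\Omega/(2\pi)\rceil$. The trigonometric polynomials of period $T$ and degree at most $m$ form a Chebyshev system of dimension $2m+1$ on each closed block. For such a system, every finite positive measure has the same moments as a positive measure with at most $m+1$ atoms~\cite[Ch.~II]{KS}.

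Make this replacement in every block, and let $X$ be isotropic with the resulting amplitude law. By Corollary~\ref{cor:count}, its number of spheres is at most
\[
\frac{1+o(1)}{2\pi}\Big(\int_0^Dw+(A-D)\Omega\Big)+O(A)\le(1+\delta+o(1))\Phi .
\]
The same corollary gives $\E[u(X)]\le\sup_Ju\le e^{-(1-o(1))\Omega^2}$.

It remains to bound the divergence in~\eqref{eq:loss}. Let $q$ and $q^\star$ be the densities on $\RR$ of $|X|+Z_1$ and $|X^\star|+Z_1$. Write $q-q^\star=\sum_j E_j$, where $E_j$ comes from block $j$. The Fourier coefficients of $\sum_kE_j(\cdot+kT)$ vanish up to order $m$, so this periodization is $O(p_je^{-\Omega^2/2})$. With $t_j=\operatorname{dist}(x,J_j)$, we also have $|E_j(x)|\le p_je^{-t_j^2/2}$. If $t_j\le\Omega$, every point $x+kT$ with $k\ne0$ is at least $|k|\Omega$ away from $J_j$. Consequently,
\[
|E_j(x)|\le Cp_j\,e^{-\max\{\Omega,t_j\}^2/2}.
\]

For $x\in[0,A]$, Lemma~\ref{lem:basic} gives $q^\star(x)\ge c(1+x)^{n-1}/V$ and $\Pr(x\le|X^\star|\le x+1)\le C(1+x)^{n-1}/V$. Hence $p_j\le C\Omega^{2n}(1+t_j)^{n-1}q^\star(x)$. Summing over $j$ yields
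\begin{equation}\label{eq:ratio}
|q(x)-q^\star(x)|\le\Omega^Ce^{-\Omega^2/2}q^\star(x).
\end{equation}
At distance $t>0$ from $[0,A]$, we have $q^\star\ge cA^{-n}e^{-(t+C)^2/2}$ and $|q-q^\star|\le e^{-(t+\sqrt A)^2/2}$. So~\eqref{eq:ratio} holds on all of $\RR$.

The law of $Y$ is obtained from that of $|X|+Z_1$ by appending $n-1$ standard normal coordinates and applying a uniformly random orthogonal matrix. By data processing,
\[
\KL(\law(Y)\,\|\law(Y^\star))\le\int\frac{(q-q^\star)^2}{q^\star}\le\Omega^{C}e^{-\Omega^2}.
\]
The loss~\eqref{eq:loss} is thus at most $e^{-(1-o(1))(1+\delta)^2L}\le\eps$. Renaming $\delta$ completes the proof.
\end{proof}

\begin{cor}\label{cor:main}
For fixed $n$, we have $K_\eps(A)\sim\Phi(A,\eps)$ as $A\to\infty$ and $\eps\to0$. Moreover, as $A\to\infty$:
\begin{enumerate}
\item $K^\star\sim\frac3{8\pi}(3\pi/2)^{1/3}A^{4/3}$, and $K_{A^{-\beta}}(A)\sim\frac{\sqrt\beta}{2\pi}A\sqrt{\log A}$ for every fixed $\beta>0$.
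\item For fixed $\kappa\in(0,1)$, the least capacity loss with at most $\kappa K^\star$ spheres is $\exp\big(-(x^2+o(1))(3\pi A/2)^{2/3}\big)$, where $x\in(0,1)$ solves $4x-x^4=3\kappa$.
\item For $n=1$ and $\eps\to0$, the least number of mass points of an input within $\eps$ of capacity is $(2+o(1))\Phi(A,\eps)$.
\end{enumerate}
\end{cor}
\begin{proof}
The first assertion and part 1 follow from the two theorems and~\eqref{eq:Phi}. If $\sqrt L=x\,w(A)$ with $x\in(0,1)$, then $\Phi(A,\eps)/\Phi(A,0)=(4x-x^4)/3$. This is strictly increasing in $x$, which gives part 2. For $n=1$, a sphere has at most two points. Also, \eqref{eq:ray} holds for both $\mathbf e=\pm1$, so the proof of Theorem~\ref{thm:low} finds $(1-o(1))\Phi$ mass points on each half-line.
\end{proof}

\section{Conclusion}\label{S:end}
In fixed dimension and at high SNR, we determined to leading order how many spheres are needed for any vanishing gap to capacity. The number is about $A\sqrt{\log(1/\eps)}/(2\pi)$ while $\log(1/\eps)=o(A^{2/3})$, and it saturates at $\log(1/\eps)=(3\pi A/2)^{2/3}$. The exact constant for a fixed positive gap, growing dimension, and general channel matrices are not treated here.

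\appendices
\section{Proof of Lemma~\ref{lem:flat}}
We first show that $|F|$ cannot be touched from above by a barrier that decays too slowly.

\emph{Claim.} Fix $\kappa\in(0,1)$ and $C_0\ge1$, and let $\omega\ge\omega_0(\kappa,C_0,n)$. There is no point $x_0$ with $A-|x_0|\ge\omega^3/C_0$ and $m\triangleq|F(x_0)|\ge e^{-\omega^2/2}$ such that
\begin{equation}\label{eq:touch}
|F(x_0+y)|\le C_0\,m\,e^{-k\cdot y+C_0|y|^2/\omega^4},\qquad|y|\le\omega^{11/4},
\end{equation}
where either (i) $k=0$, or (ii) $m=e^{-\omega^2/2}$ and $|k|\le\kappa\pi/(2\omega)$.

Suppose that such a point exists, and translate it to the origin. In Steps 1 and 2, all estimates are uniform as $\omega\to\infty$.

\subsection*{Step 1: Localization}
Put $s=\omega^3$, $q(y)=e^{k\cdot y-|y|^2/(2s)}$, and $k_y=\nabla\log q(y)=k-y/s$. By Lemma~\ref{lem:basic}, the measure $\sigma=q\nu$ has total variation at most $e^{C\omega}$. Define
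\[
H=P_1\sigma,\qquad H_-=qF,\qquad H_+=q^{-1}P_1(q^2\nu).
\]
Completing the square gives
\begin{equation}\label{eq:Hpm}
H_\pm(y)=\tau_\pm^{n/2}e^{\tau_\pm|k_y|^2/2}(P_{\tau_\pm}\sigma)(y\pm\tau_\pm k_y),\qquad\tau_\pm=\frac s{s\pm1}.
\end{equation}
Apply Fourier inversion to $P_{\tau_-}\sigma$ and split the integral at $|\xi|=2\omega$. This gives $m=|H_-(0)|\le C\omega^{n/2}\|H\|+e^{C\omega-2\omega^2}$, so
\begin{equation}\label{eq:Hlow}
\|H\|\ge c\,m\,\omega^{-n/2}.
\end{equation}
Since $|\hat\sigma|\le e^{C\omega}$, the frequencies $|\xi|>\omega/\sqrt\kappa$ contribute at most $e^{-c\omega^2}\|H\|$ to the norms of $H$, of $P_{\tau_\pm}\sigma$, and of their first two derivatives. On the remaining frequencies, $|\tau_\pm-1||\xi|^2\le C/\omega$. Hence
\begin{equation}\label{eq:bern}
\|\nabla^jH\|\le C\omega^j\|H\|,\qquad\|\nabla^j(P_{\tau_\pm}\sigma-H)\|\le C\omega^{j-1}\|H\|,\qquad j=0,1,2.
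\end{equation}

Let $B=B(0,\omega^{7/4})$ and $B'=B(0,\omega^{11/4})$. On $B'$, the prefactor in~\eqref{eq:Hpm} is $1+o(1)$ and has gradient $o(1)$. Thus $\|\nabla^jH_\pm\|_{L^2(B')}\le C\omega^j\|H\|$ for $j=0,1$. On $B$ we also have $\tau_\pm k_y-k=O(\omega^{-5/4})$. Integrate the gradient along the segment from $y\pm k$ to $y\pm\tau_\pm k_y$; the intermediate maps are affine, with Jacobian $1+o(1)$. By~\eqref{eq:bern},
\begin{equation}\label{eq:shift}
\|\nabla^jH_\pm-\nabla^jH(\cdot\pm k)\|_{L^2(B)}=o(\omega^j\|H\|),\qquad j=0,1.
\end{equation}

By~\eqref{eq:touch}, $|H_-|\le C_0me^{-|y|^2/(3s)}$ on $B'$. Outside $B'$ we have $|H_-|\le Ce^{-|y|^2/(3s)}$ and $|y|^2/s\ge\omega^{5/2}$. By~\eqref{eq:Hlow}, the norm of $H_-$ outside $\frac14B$ is therefore $o(\|H\|)$. Its prefactor in~\eqref{eq:Hpm} is at least one everywhere, so $P_{\tau_-}\sigma$ has norm $o(\|H\|)$ outside $\frac12B$. By~\eqref{eq:bern}, so do $H$ and $P_{\tau_+}\sigma$. Consequently,
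\begin{equation}\label{eq:tails}
\|H_\pm\|_{L^2(B'\setminus B)}+\|H(\cdot\pm k)\|_{L^2(\RR^n\setminus B)}=o(\|H\|).
\end{equation}

\subsection*{Step 2: Use of the Optimality Conditions}
The ball $B'$ lies in the interior of the constraint ball. Outside $B'$, both $q^2$ and $|P_1(q^2\nu)|$ are at most $Ce^{-|y|^2/(3s)}$. By Lemma~\ref{lem:basic} and~\eqref{eq:Hlow}, the exterior of $B'$ contributes $o(\|H\|^2)$ to each integral below that involves $u$ or $g$.

In case (i), \eqref{eq:kkt} gives
\[
\int qg\,H_+=\int q^2u\,d\nu=-\int q^2u\,dy\le o(\|H\|^2).
\]
On $B'$ we have $gF\ge cF^2$ and $|g|\le C|F|$. By~\eqref{eq:shift} and~\eqref{eq:tails}, the left side is at least $(c-o(1))\|H\|^2$. This is a contradiction.

In case (ii), write $k=|k|\mathbf e$ with $|\mathbf e|=1$, and put $b=\frac16\min\{\sin(\pi/3),\sin(\pi\sqrt\kappa)\}$. Both $u$ and $\nabla u$ vanish on $B'\cap\operatorname{supp}\mu$. Integration by parts therefore gives
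\begin{align}
\int q\,(b\omega g+\partial_{\mathbf e}g)H_+&=\int q^2(b\omega u+\partial_{\mathbf e}u)\,d\nu\nonumber\\
&=-\int_{B'}(b\omega-2k_y\cdot\mathbf e)q^2u\,dy+o(\|H\|^2)\le o(\|H\|^2).\label{eq:virial}
\end{align}
By~\eqref{eq:touch}, $F=o(1)$ on $B'$. So on $B'$ we have $qg=(1+o(1))H_-$ and $q\,\partial_{\mathbf e}g=(1+o(1))(\partial_{\mathbf e}H_--(k_y\cdot\mathbf e)H_-)$. By~\eqref{eq:shift} and~\eqref{eq:tails}, the left side of~\eqref{eq:virial} equals, up to $o(\omega\|H\|^2)$,
\[
\int(b\omega H+\partial_{\mathbf e}H)(y-k)\,H(y+k)\,dy
=\int\big[b\omega\cos(2k\cdot\xi)+(\mathbf e\cdot\xi)\sin(2k\cdot\xi)\big]|\hat H(\xi)|^2\frac{d\xi}{(2\pi)^n}.
\]
For $|\xi|\le\omega/\sqrt\kappa$ we have $|2k\cdot\xi|\le\pi\sqrt\kappa$, so the second term in the bracket is nonnegative. If $|2k\cdot\xi|\le\pi/3$, the first term is at least $b\omega/2$. Otherwise $|\mathbf e\cdot\xi|\ge\omega/3$, and the second term is at least $2b\omega$. In both cases the bracket is at least $b\omega/2$. The higher frequencies are negligible, so this contradicts~\eqref{eq:virial}. The Claim is proved.

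\subsection*{Step 3: A Sliding Barrier}
Since $|F|\le C$, case (i) shows that $F(x)\to0$ as $A-|x|\to\infty$, uniformly in $A$.

Fix $\delta\in(0,1/4)$ and put $\kappa=1-\delta$. Let $d=A-|x_1|$ be large, and let $\mathcal B$ be the closed ball with center $x_1$ and radius $\kappa d$. Then $\sup_{\mathcal B}|F|\to0$ as $d\to\infty$. For $0\le a\le\kappa d$, define
\[
p_a(x)=a-\sqrt{|x-x_1|^2+\delta^2d^2},\qquad E_a(x)=\exp\big(-\tfrac12w(\kappa\,p_a(x)_+)^2\big).
\]
We have $|F|<E_0\equiv1$ on $\mathcal B$. Suppose that $|F|<E_a$ fails on $\mathcal B$ for some $a$, and take the least such $a$. Then $|F|\le E_a$ on $\mathcal B$, with equality at some $x_0$.

Put $\omega=w(\kappa p_a(x_0))$. It is large because $|F(x_0)|=e^{-\omega^2/2}$ is small. The ball about $x_0$ of radius $p_a(x_0)=2\omega^3/(3\pi\kappa)\le d$ lies in $\mathcal B$. We have $ww'=\pi/(2w)$, $|\nabla p_a|\le1$, and $|\nabla^2p_a|\le C/d$. Hence
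\[
|\nabla\log E_a(x_0)|\le\frac{\kappa\pi}{2\omega},\qquad|\nabla^2\log E_a|\le C\omega^{-4}\ \text{ on }B(x_0,\omega^{11/4}).
\]
Taylor's formula gives case (ii) of the Claim, which is impossible. Therefore $|F(x_1)|<E_{\kappa d}(x_1)=\exp(-\frac12w(\kappa(1-2\delta)d)^2)$. Since $\delta$ is arbitrary, the lemma follows. \hfill$\square$

\section{Proof of Lemma~\ref{lem:local}}
It suffices to show that every sequence of pairs $(A,R)$ with $A\to\infty$ has a subsequence with the stated limit. Throughout, $\omega\ge A^{1/6}$ and $R\ge c\omega^{3/2}$. Define $\vartheta(\tau)=\sum_{j\ne0}e^{-j^2\tau/2}$. We use three known facts.

\begin{enumerate}
\item[(F1)] For $s,\Lambda>0$ there is an integrable $M\ge\gamma_s$ on $\RR$, with spectrum in $[-\Lambda,\Lambda]$, such that $\int(M-\gamma_s)=\vartheta(s\Lambda^2)$~\cite{CLV}.
\item[(F2)] On radial profiles, $P_t$ has the kernel $\gamma_t(r-s)b_t(r,s)\,ds$, where
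\[
b_t(r,s)=(s/r)^{(n-1)/2}\sqrt{2\pi z}\,e^{-z}I_{n/2-1}(z),\qquad z=rs/t,
\]
and $I_{n/2-1}$ is the modified Bessel function. The factor involving $z$ is $1+O(1/|z|)$ for large $z$ with $|\arg z|\le\pi/4$. This is the noncentral chi kernel. It is totally positive, so it does not increase the number of sign changes on $[0,\infty)$~\cite{Karlin}.
\item[(F3)] Let a solution of the radial heat equation be nonzero along two disjoint smooth curves $r=r(t)>0$. Then its number of sign changes between the curves is nonincreasing in time (Sturm's theorem; see~\cite{Ang}).
\end{enumerate}

\subsection*{Step 1: A Dichotomy}
Let $u_0=P_1F=P_2\nu$. For $r=R+O(\omega)$, use Lemma~\ref{lem:flat} within distance $\omega^{5/4}$ and Lemma~\ref{lem:basic} beyond it. For fixed $s$, this gives
\begin{equation}\label{eq:locflat}
P_s|F|(r)\le e^{-(1/2-o(1))\omega^2},\qquad P_1|g-F|(r)\le e^{-(1-o(1))\omega^2}.
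\end{equation}
Also $P_2|\nu|\le C$. By~\eqref{eq:cx}, we may pass to a subsequence along which $\omega^{-2}\log|u(R+\omega z)|\to h$ and $\omega^{-2}\log|u_0(R+\omega z)|\to h_0$. Each limit is subharmonic on $\mathbb C$ or identically $-\infty$. Writing $z=x+iy$, the same bounds give
\begin{equation}\label{eq:hh}
h_0\le y^2/4,\qquad h\le\max\{h_0,y^2/2-1\},\qquad h_0\le\max\{h,y^2/2-1\}.
\end{equation}
These hold almost everywhere, and hence everywhere by subharmonicity.

By~\eqref{eq:locflat} and Lemma~\ref{lem:gap}, consecutive optimal radii in $R+O(\omega)$ are at most $(1+o(1))2\pi/\omega$ apart. They are multiple zeros of $u$. So, unless $h\equiv-\infty$, the measure $\Delta h/(2\pi)$ dominates $dx/\pi$ on the real axis, which equals $\Delta|y|/(2\pi)$.

Thus $h-|y|+1$ is subharmonic. By~\eqref{eq:hh}, it is bounded above on $|y|\le2$ and nonpositive on $|y|=2$. By the maximum principle in a strip, either it vanishes identically on $|y|<2$, which is the lemma, or
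\begin{equation}\label{eq:bad}
h<|y|-1\qquad\text{on }|y|<2 .
\end{equation}
The case $h\equiv-\infty$ is included in~\eqref{eq:bad}. We assume~\eqref{eq:bad} and derive a contradiction. Constants may now depend on the subsequence.

\subsection*{Step 2: Excess Flatness Along the Heat Flow}
Define $v_t=P_t\nu$ for $0<t\le1$ and $v_t=P_{t-1}g$ for $1<t\le2$, so that $v_2=u$. We show that, for some $\eta>0$,
\begin{equation}\label{eq:vup}
v_t(r)\le(1+Ct)\,\vartheta\big(t(1+\eta)^2\omega^2\big),\qquad A^{-30}\le t\le2,\quad|r-R|\le1 .
\end{equation}

By~\eqref{eq:hh} and~\eqref{eq:bad}, $h_0<|y|-1$ for $0<|y|<2$, and $h_0(0)\le-1$. The function $h_1=h_0-y+1$ satisfies $h_1\le(y-2)^2/4$ everywhere. It is nonpositive on the rectangle $[-1,1]\times[1,2]$ and at most $-c$ on its lower side. The maximum principle gives $h_1\le-c\cos(\pi x/2)\sinh(\pi(2-y)/2)$ on the rectangle. The mean of $h_1$ over a small circle about $2i$ is therefore negative, so $h_0(2i)<1$. By conjugation symmetry and upper semicontinuity, there is $\eta>0$ with
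\begin{equation}\label{eq:h0}
h_0(iy)\le y^2/4-\eta,\qquad|y|\le2+2\eta .
\end{equation}

Let $x_0=(r,0,\dots,0)$. A radial entire function on $\mathbb C^n$ equals its profile evaluated at $\sqrt{z\cdot z}$. For $y\in\RR^n$ with $|y|=O(\omega)$,
\begin{equation}\label{eq:sqrt}
\sqrt{(x_0+iy)\cdot(x_0+iy)}=R+iy_1+o(\omega).
\end{equation}
Thus~\eqref{eq:hartogs} bounds $u$ and $u_0$ at $x_0+iy$ in terms of $h$ and $h_0$ on the imaginary axis. We treat three ranges of $t$.

\emph{Small $t$.} Put $\Lambda=(1+\eta)\omega$ and $\sigma(dx)=\gamma_2(x)\nu(x_0+dx)$. Then $\hat\sigma(\xi)=e^{-|\xi|^2}u_0(x_0-2i\xi)$. We claim that $|\hat\sigma(\xi)|\le e^{-c\omega^2}$ whenever $|\xi_1|\le\Lambda$.

Write $\xi=(\xi_1,\xi')$. For $|\xi'|\le\omega$, the claim follows from~\eqref{eq:h0} and~\eqref{eq:sqrt}. For larger $\xi'$, write $(a+ib)^2=(r-2i\xi_1)^2-4|\xi'|^2$ with $a,b$ real. By~\eqref{eq:cx},
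\[
|\hat\sigma(\xi)|\le Ce^{b^2/4-|\xi|^2}=Ce^{(a^2-r^2)/4}.
\]
For fixed $\xi_1$, the number $a^2$ is nonincreasing in $|\xi'|$. At $|\xi'|=\omega$ the exponent is $-(1+o(1))\omega^2$, by~\eqref{eq:sqrt}. This proves the claim.

For $A^{-30}\le t\le1$, put $s=2t/(2-t)\in[t,2t]$, so that $\gamma_t=(2\pi(s+2))^{n/2}\gamma_s\gamma_2$. Let $\Psi(x)=M(x_1)\gamma_s(x')$, with $M$ from (F1). Then $\Psi\ge\gamma_s$ and $\int|\hat\Psi|\le A^C$. Since $-\sigma\le\gamma_2\,dx$,
\[
v_t(r)=(2\pi(s+2))^{n/2}\Big[\int\Psi\,d\sigma-\int(\Psi-\gamma_s)\,d\sigma\Big]
\le A^Ce^{-c\omega^2}+(1+s/2)^{n/2}\vartheta(s\Lambda^2).
\]
This gives~\eqref{eq:vup} for $t\le t_0$, where $t_0>0$ is a small constant.

\emph{The range $t_0\le t\le3/2$.} Since $g\le F$, we have $v_t(r)\le P_t\nu(x_0)=\E[u_0(x_0+i\sqrt{2-t}\,Z)]$. For every real $y$,
\[
h_0(iy)-\frac{y^2}{2(2-t)}<-\frac t2 .
\]
Indeed, use $h_0(0)\le-1$ at $y=0$, use $h_0<|y|-1$ for $0<|y|<2$, and use $h_0\le y^2/4$ for $|y|\ge2$. By upper semicontinuity, the gap is uniform on compact sets of $(t,y)$. Large imaginary parts are controlled by $|u_0(x_0+iy)|\le Ce^{|y|^2/4}$. Hence $v_t(r)\le e^{-(t/2+c)\omega^2}$.

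\emph{The range $3/2\le t\le2$.} Here $v_t(r)=\E[u(x_0+i\sqrt{2-t}\,Z)]$. For $|y|\le3\omega/2$, \eqref{eq:bad} gives $|u(x_0+iy)|\le e^{\omega|y_1|-(1+c)\omega^2}$. This part contributes at most $2e^{-(t/2+c)\omega^2}$. Elsewhere $|u(x_0+iy)|\le Ce^{|y|^2/2}$, which contributes at most $e^{-(9/8-o(1))\omega^2}$.

After decreasing $\eta$, we obtain~\eqref{eq:vup} in all three ranges.

\subsection*{Step 3: A Comparison Measure}
Fix $0<\delta<\min\{\eta,1/2\}$. Put $\alpha=1+\delta$, $d=A-R$, $\ell=\omega^{5/4}$, and $J_j=[R-j\ell,A+j\ell]$. Define
\[
\Omega(r)=w\big(\alpha(A+\delta d-r)\big),\qquad\text{so that}\qquad\Omega(R)=\alpha^{2/3}\omega,\quad\Omega^2\Omega'=-\pi\alpha/2 .
\]
On $J_9$ we have $c\omega\le\Omega\le C\omega$. Let $\rho_0=R+O(1/\omega)$ be an optimal radius nearest to $R$. Define the phase $S$ by $S'=\Omega$ and $S(\rho_0)=\pi$.

For $0<t\le2$, set
\[
U_t(r)=e^{iS(r)-t\Omega(r)^2/2}a_t(r),\qquad
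a_t(r)=\int_{-\ell}^{\ell}\gamma_t(x)\,b_t(r,r+\zeta)\,e^{i[S(r+\zeta)-S(r)-\Omega(r)\zeta]}dx,
\]
where $\zeta=x+it\Omega(r)$. Shifting the contour in (F2) by $it\Omega(r)$ shows that
\begin{equation}\label{eq:PU}
P_t(e^{iS}1_{J_9})=U_t+O(e^{-\ell^2/(3t)})\qquad\text{on }J_8 .
\end{equation}
The function $a_t$ is holomorphic on the discs with center $r\in J_9$ and radius $c\min\{r,d\}$. There $b_t=1+O(\omega^{-1/4})$, and the bracket in the exponent is
\[
\Omega'\zeta^2/2+O(\ell^3/\omega^5)=\pi\alpha t^2/4+O(|x|/\omega+x^2/\omega^2+\omega^{-5/4}).
\]
Therefore, uniformly on these discs and in $t$,
\begin{equation}\label{eq:at}
a_t=e^{i\pi\alpha t^2/4}+O(\omega^{-1/4}).
\end{equation}
Let $\varphi=S+\arg a_2$, taking the branch of $\arg a_2$ near $\pi\alpha$. By~\eqref{eq:at} and Cauchy's estimate,
\begin{equation}\label{eq:TV}
\varphi-S=\pi\alpha+o(1),\qquad\int_{J_9}|(\varphi-S)'|\le C\omega^{-1/4}\int_{J_9}\frac{dr}{\min\{r,d\}}=o(1),
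\end{equation}
and $\varphi$ is increasing.

Call a term \emph{negligible} if it is $O(\omega^{-80}e^{-\Omega(r)^2})$. Since $(\Omega^2)'=O(1/\omega)$, the operators $P_t$ with $t\le2$ preserve this property when the interval is shortened by $\ell$ at each end. Contributions from distances beyond $\ell$ are $O(A^Ce^{-c\ell^2})$ for all functions used below, and so they are negligible.

By~\eqref{eq:at} and Cauchy's estimate on discs of radius $\omega$, the $j$th derivatives of $|U_2|$, $|U_1|^2$, and $e^{-2iS}U_1^2$ are $O_j(\omega^{-j}e^{-\Omega^2})$. Let $Q_t=\sum_{j<40}(-t\Delta/2)^j/j!$, where $\Delta$ is now the radial Laplacian in $\RR^n$. By Taylor's formula, $P_tQ_t$ acts on such functions as the identity, up to a negligible term. Set
\[
\beta=2(1-A^{-10})\,Q_2|U_2|+Q_1|U_1|^2=(3+o(1))e^{-\Omega^2}\qquad\text{on }J_9.
\]

For $\theta\in[0,2\pi)$, call $r\in J_9$ a \emph{node} if $S(r)\in\theta+2\pi\mathbb Z$. Let $\Xi$ be the radial profile with an atom of weight $2\pi/\Omega(r)$ at each node. In the interior of $J_9$, we have $\Xi=\sum_{k\in\mathbb Z}e^{ik(S-\theta)}$. Let $\tilde\mu$ be the isotropic measure with profile $(1+\beta)\Xi$. Put $\tilde g=\log P_1\tilde\mu$, and define $\tilde v_t$ from $\tilde\mu$ as $v_t$ was defined from $\mu$. Note that $|\tilde g(y)|\le C(A^2+|y|^2)$. All estimates below are uniform in $\theta$.

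For $\omega^{-2}\le t\le1$, we have
\begin{equation}\label{eq:comb}
P_t\Xi=1+2\re(e^{-i\theta}U_t)+O(e^{-1.9\,t\Omega^2})\qquad\text{on }J_7 .
\end{equation}
To see this, write the sum over the nodes near $r$ as
\[
\frac1{2i}\oint\gamma_t(s-r)\,b_t(r,s)\cot\frac{S(s)-\theta}2\,ds .
\]
The contour is a rectangle about $r$ with half-height $2t\Omega(r)$ and half-width $\ell+O(1/\omega)$. Its vertical sides pass through points where $S-\theta\in\pi+2\pi\mathbb Z$. The cotangent is bounded on them, so they contribute $O(e^{-c\ell^2})$.

On the horizontal sides, expand the cotangent in powers of $e^{\pm i(S-\theta)}$, whose modulus is $e^{-(2+o(1))t\Omega(r)^2}$. The kernel has absolute integral $O(e^{2t\Omega(r)^2})$ there. The powers $0$ and $1$ give the main terms of~\eqref{eq:comb}, and the higher powers give the error.

Next, $P_1(\beta\Xi)-P_1\beta$ is negligible on $J_7$. Indeed, after a smooth cutoff, $80$ integrations by parts bound the $k$th harmonic by $C(|k|\omega)^{-80}e^{-\Omega^2}$. Expanding the logarithm gives, up to a negligible term on $J_7$,
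\begin{equation}\label{eq:gt}
\tilde g=2\re(e^{-i\theta}U_1)+P_1\beta-|U_1|^2-\re(e^{-2i\theta}U_1^2).
\end{equation}
The last three terms sum to at least $(1-o(1))e^{-\Omega^2}$. By~\eqref{eq:PU} and the semigroup property,
\begin{equation}\label{eq:vlow}
\tilde v_t\ge2\re(e^{-i\theta}U_t)-O(\omega^{-80}e^{-\Omega^2})\qquad\text{on }J_5,\quad1<t\le2 .
\end{equation}
Integration by parts also shows that $P_1(U_1^2)$ is negligible. Apply $P_1$ to~\eqref{eq:gt} and use the definition of $\beta$. Since $\omega^{-80}\le A^{-13}$, we get
\begin{equation}\label{eq:v2}
\tilde v_2=2|U_2|\big(1+\cos(\varphi-\theta)-A^{-10}+O(A^{-13})\big)\qquad\text{on }J_5 .
\end{equation}

\subsection*{Step 4: Counting Sign Changes}
List the optimal radii in $[R-1,A]$ in increasing order as $\rho_i$, with $\rho_0$ as above and negative indices allowed. Let $r_0$ be the node with $S(r_0)=\theta$, and let $r_1$ be the first node beyond $A+\ell$. Call $\theta$ \emph{good} if:
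\begin{itemize}
\item no node is an optimal radius;
\item no optimal radius is within $A^{-10}$ of $r_0$;
\item every $\varphi(\rho_i)-\theta$ is at least $3A^{-5}$ away from $\pi+2\pi\mathbb Z$.
\end{itemize}
There are $O(A^2)$ optimal radii, by Lemma~\ref{lem:basic}. So a uniformly random $\theta$ is good with probability $1-O(A^{-3})$.

Fix a good $\theta$, and define the curve $\chi(t)=R+O(1/\omega)$ by $S(\chi(t))=\theta-\pi\alpha t^2/4$. We claim that
\begin{equation}\label{eq:sides}
v_t<\tilde v_t\quad\text{at }r=\chi(t)\text{ and at }r=r_1,\qquad0<t\le2 .
\end{equation}

First consider $r_1$. For $t\le1$ we have $P_t\mu(r_1)=o(1)$ and $P_t\tilde\mu(r_1)\ge c$. For $t>1$, Lemma~\ref{lem:basic} gives $v_t(r_1)\to-\infty$, while $\tilde v_t(r_1)=o(1)$ by~\eqref{eq:gt}.

Now consider $\chi(t)$, and let $T$ be a large constant. For $T\omega^{-2}\le t\le2$, equations~\eqref{eq:at}, \eqref{eq:comb}, and~\eqref{eq:vlow} give $\tilde v_t(\chi(t))\ge e^{-t\alpha^2\omega^2/2}$. This exceeds the bound~\eqref{eq:vup} when $T$ is large, because $\alpha<1+\eta$.

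For $t\le T\omega^{-2}$, we have $|\chi(t)-r_0|=o(\sqrt t)$. The nodes near $r_0$ have spacing and weight $(1+o(1))2\pi/\Omega(R)$. Poisson summation therefore gives
\[
1+\tilde v_t(\chi(t))\ge(1-o(1))\big(1+\vartheta(t\alpha^{4/3}\omega^2)\big).
\]
The ratio $(1+\vartheta(\alpha^{4/3}\tau))/(1+\vartheta((1+\eta)^2\tau))$ exceeds one on $(0,T]$ and has a limit greater than one at $0$. So~\eqref{eq:vup} gives~\eqref{eq:sides} when $t\ge A^{-30}$. For $t<A^{-30}$, the second condition on $\theta$ gives $1+v_t(\chi(t))=P_t\mu(\chi(t))=o(1)$. This proves~\eqref{eq:sides}.

Let $\psi_0=S/(2\pi)$ and $\psi_1=(\varphi-\pi)/(2\pi)$. For $k=0,1$, let $N_k(\theta)$ be the number of integers $j\ge0$ for which $\frac\theta{2\pi}+[j,j+1)$ contains some $\psi_k(\rho_i)$. We compare the sign changes of $v_t-\tilde v_t$ on $[\chi(t),r_1]$ at the two ends of the flow.

\emph{Small times.} The atoms of the radial measure $\mu-\tilde\mu$ in $[r_0,r_1]$ have exactly $2N_0$ sign changes. For sufficiently small $t$, the function $v_t-\tilde v_t$ has at every atom in $[0,\infty)$ the sign of that atom, with $\chi(t)$ standing in for $r_0$. By (F2), it has no further sign changes. Thus it has exactly $2N_0$ sign changes on $[\chi(t),r_1]$.

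\emph{Time two.} By~\eqref{eq:kkt} and~\eqref{eq:v2}, the function $u-\tilde v_2$ is negative at every $\rho_i$. It is positive at each point of $[\chi(2),A]$ where $\psi_1\in\frac\theta{2\pi}+\mathbb Z$. It is negative at $\chi(2)$, where $\psi_1=\frac\theta{2\pi}-\frac12+o(1)$. Each interval counted by $N_1$ thus supplies a positive value followed by a negative one. There are at least $2N_1$ sign changes.

By (F3) and~\eqref{eq:sides}, the number of sign changes does not increase during either stage of the flow. Taking logarithms at $t=1$ preserves the sign of the difference. Hence $N_1\le N_0$ for good $\theta$. Since $N_1=O(A^2)$ always, averaging over $\theta$ gives
\begin{equation}\label{eq:final}
\E[N_1]\le\E[N_0]+O(1/A).
\end{equation}

On the other hand, $\E[N_k]$ is the length of $[0,\infty)\cap\bigcup_i(\psi_k(\rho_i)-1,\psi_k(\rho_i)]$. Since $\psi_k$ is increasing and $\psi_k(\rho_0)\in(0,1)$,
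\[
\E[N_k]=\psi_k(\rho_0)+\sum_{i\ge1}\min\{1,\psi_k(\rho_i)-\psi_k(\rho_{i-1})\}.
\]
By~\eqref{eq:TV}, the sums for $k=0$ and $k=1$ differ by $o(1)$, whereas $\psi_1(\rho_0)-\psi_0(\rho_0)=\delta/2+o(1)$. Thus $\E[N_1]-\E[N_0]=\delta/2+o(1)$, which contradicts~\eqref{eq:final}. So~\eqref{eq:bad} is impossible, and the lemma is proved. \hfill$\square$

\end{document}
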